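# A Derivative-Free Proof of the Inner Approximation Property in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein and Winterfeld (J. Optim. Theory Appl. 146:419–443, 2010) obtained inner approximations of the feasible set of a generalized semi-infinite program whose lower level problems have concave objectives and convex constraint functions. Their theorem rests on the duality gap estimate for the logarithmic barrier. We prove the estimate and the theorem, with the same constant, by evaluating the barrier function at one explicit point. The proof uses only the definition of convexity and the inequality $\log q<q-1$ for $q>1$. It needs no duality, multipliers, optimality conditions, derivatives or limits. An example shows that convexity of the constraint functions cannot be replaced by convexity of the set they describe.

**Keywords** Semi-infinite programming · Logarithmic barrier · Inner approximation · Regularization error

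## 1 Introduction

This note concerns the feasible set of the generalized semi-infinite program

$$\text{(GSIP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_i(x,y)\le 0\ \text{ for all } y\in Y(x),\ i\in I\},$$

$$Y(x)=\{y\in\mathbb R^m\mid v_l(x,y)\le 0,\ l\in L\}.$$

Here $I=\{1,\dots,r\}$ and $L=\{1,\dots,s\}$ with $r,s\ge1$, and all functions are real-valued. We need one assumption.

**Assumption 1** For every $x$, the set $Y(x)$ is convex, and on this set each $g_i(x,\cdot)$ is concave and each $v_l(x,\cdot)$ is convex.

Stein and Winterfeld [1] replace the infinitely many constraints $g_i(x,y)\le0$, $y\in Y(x)$, by the single constraint $g_i(x,z)+s\tau^2\le 0$, where $z$ maximizes a logarithmic barrier function with weight $\tau^2$. Their main result, the *inner approximation property* [1, Theorem 4.1], says that the resulting set is contained in $M$ for every $\tau>0$. It turns the method of Stein and Still [2] into a feasible point method.

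The standing hypotheses of [1] also include twice continuous differentiability, compactness of $Y(x)$ and Slater's condition. We do not impose these. Convexity of $v_l(x,\cdot)$ is implicit in [1]: Assumption 2 there mentions only the set $Y(x)$, but the proof of Lemma 3.1 infers concavity of the Lagrangian from nonnegativity of the multipliers. Example 4.1 below shows that the theorem is false if this implicit hypothesis is dropped.

The underlying error bound $s\tau^2$ is classical [3]. We know of two proofs. One constructs dual feasible multipliers and applies weak duality; see [1] and [4, Sect. 11.2]. The other bounds the directional derivatives of the barrier; see [5, Sect. 4.2] and, for nonsmooth objectives, [6]. Both start from the first order optimality condition at $z$. We bypass this condition: if the bound fails at some $y$, an explicit point between $y$ and $z$ has a larger barrier value than $z$.

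Moving a point into the interior at a logarithmic cost in the barrier is a known device. The corresponding inequality belongs to the theory of self-concordant barriers [7, Sect. 2.3], and it is used in online learning and in [8]. The closest argument we know is the account of this device by De Marchi, Malitsky and Taylor [9, Sect. 3.2, Proposition 1]. There an optimal point is moved towards the *starting point* of an algorithm, and the resulting bound contains a gradient term and a logarithmic factor. Here we move towards the *barrier maximizer itself*. Its barrier terms then cancel, and the exact constant remains. We claim only this proof as a contribution, not the bound or the device.

Section 2 fixes the notation and recalls the shortest earlier proof known to us. Sections 3 and 4 prove the error bound and the inner approximation property. Section 5 transfers them to the smoothed problems solved in [1], and Sect. 6 compares the proofs.

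## 2 Barrier Regularization of the Lower Level Problems

Put

$$\varphi_i(x)=\sup_{y\in Y(x)}g_i(x,y),\qquad Y^0(x)=\{y\in\mathbb R^m\mid v_l(x,y)<0,\ l\in L\}.$$

Thus $x\in M$ means that $\varphi_i(x)\le0$ for all $i\in I$. For $\tau>0$, the barrier problems are

$$(Q^i_\tau(x))\qquad \max_{y\in Y^0(x)}\ b^i_\tau(x,y),\qquad b^i_\tau(x,y)=g_i(x,y)+\tau^2\sum_{l=1}^s\log(-v_l(x,y)).$$

A solution always means a global maximizer. When $x$, $i$ and $\tau$ are fixed, we write $g$, $v_l$ and $b$ for the corresponding functions of $y$.

For comparison only, we recall the classical argument with all duality terminology removed. Let the data be differentiable, let $z$ solve $Q^i_\tau(x)$, and let $y\in Y(x)$. As $Y^0(x)$ is open, Fermat's rule gives $Db(z)=0$. Expanding this equation by the chain rule, and applying the gradient inequality to $g$ and to each $v_l$, one obtains

$$
\begin{aligned}
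g(y)-g(z)&\le Dg(z)(y-z)=\tau^2\sum_{l=1}^s\frac{Dv_l(z)(y-z)}{-v_l(z)}\\
&\le\tau^2\sum_{l=1}^s\frac{v_l(y)-v_l(z)}{-v_l(z)}\le s\tau^2 .
\end{aligned}\tag{1}
$$

Nothing below relies on (1).

## 3 A Direct Bound on the Regularization Error

**Lemma 3.1** *Let Assumption 1 hold, let $\tau>0$, and let $z$ solve $Q^i_\tau(x)$. Then*

$$\varphi_i(x)\le g_i(x,z)+s\tau^2. \tag{2}$$

*Proof* Otherwise $g(y)=g(z)+q\,s\tau^2$ for some $y\in Y(x)$ and $q>1$. Put

$$w=\tfrac1q\,z+\bigl(1-\tfrac1q\bigr)\,y .$$

Concavity of $g$, convexity of $v_l$ and $v_l(y)\le0$ give

$$g(w)\ge g(z)+(q-1)\,s\tau^2,\qquad -v_l(w)\ge\frac{-v_l(z)}{q}>0,\quad l\in L.$$

Hence $w\in Y^0(x)$ and

$$b(w)-b(z)\ \ge\ s\tau^2\,(q-1-\log q)\ >\ 0, \tag{3}$$

contrary to the maximality of $b(z)$. □

The constant in (2) is best possible under Assumption 1. For $m=1$ and $g(y)=v_1(y)=\dots=v_s(y)=y$, the barrier maximizer is $z=-s\tau^2$, and (2) holds with equality.

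## 4 The Inner Approximation Property

**Definition 4.1** [1, Definition 4.1] For $\tau>0$, let

$$M^{\rm feas}_\tau=\left\{x\in\mathbb R^n\ \middle|\ \begin{array}{l}\text{for each } i\in I,\ Q^i_\tau(x)\text{ has a solution } z^i\\ \text{with } g_i(x,z^i)+s\tau^2\le0\end{array}\right\}.$$

**Theorem 4.1** Inner Approximation Property. *Under Assumption 1, $M^{\rm feas}_\tau\subseteq M$ for every $\tau>0$.*

*Proof* For $x\in M^{\rm feas}_\tau$ and $i\in I$, inequality (2) gives $\varphi_i(x)\le g_i(x,z^i)+s\tau^2\le0$. □

This completes the proof of the main theorem. The next example explains why Assumption 1 refers to the functions $v_l$. For barrier methods on convex sets with nonconvex descriptions, see [10].

*Example 4.1* Take $n=m=r=s=1$ and

$$g_1(x,y)=2y-x,\qquad v_1(x,y)=(y^2-1)e^{-2y}.$$

The data are smooth, $g_1$ is linear, and $Y(x)=[-1,1]$ is compact and convex with Slater point $0$. Clearly $M=[2,\infty)$. For $\tau=1$ the barrier function equals $-x+\log(1-y^2)$, and its maximizer is $0$. Thus $M^{\rm feas}_1=[1,\infty)\not\subseteq M$.

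## 5 Consequence for the Smoothed Problems

The algorithms in [1, 2] describe the barrier maximizers by equations. To state these, suppose that all $g_i$ and $v_l$ are differentiable in $y$, and let

$$\psi_\tau(\alpha,\beta)=\tfrac12\Bigl(\alpha+\beta-\sqrt{(\alpha-\beta)^2+4\tau^2}\Bigr).$$

The equations for $x$ and the auxiliary variables $y^i\in\mathbb R^m$, $\gamma^i\in\mathbb R^s$ are

$$D_yg_i(x,y^i)-\sum_{l=1}^s\gamma^i_l\,D_yv_l(x,y^i)=0,\qquad i\in I, \tag{4}$$

$$\psi_\tau\bigl(\gamma^i_l,-v_l(x,y^i)\bigr)=0,\qquad i\in I,\ l\in L. \tag{5}$$

Problem $P_\tau$ minimizes $f(x)$ subject to (4), (5) and $g_i(x,y^i)\le0$, $i\in I$. Problem $P^{\rm feas}_\tau$ has the inequalities $g_i(x,y^i)+s\tau^2\le0$ instead. Part (i) of the following corollary is [1, Theorem 3.2], and part (ii) is the feasibility guarantee for the method of [1].

**Corollary 5.1** *Let Assumption 1 hold, let all $g_i$ and $v_l$ be differentiable in $y$, and let $\tau>0$.*

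(i) *At every feasible point of $P_\tau$, one has $\max_{i\in I}\varphi_i(x)\le s\tau^2$.*

(ii) *At every feasible point of $P^{\rm feas}_\tau$, one has $x\in M$.*

*Proof* If $\psi_\tau(\alpha,\beta)=0$, then $\alpha+\beta>0$, and squaring gives $\alpha\beta=\tau^2$. Hence $\alpha,\beta>0$. So (5) implies $y^i\in Y^0(x)$ and $\gamma^i_l=-\tau^2/v_l(x,y^i)$, and (4) becomes $D_yb^i_\tau(x,y^i)=0$.

The logarithm is increasing and concave, so $b^i_\tau(x,\cdot)$ is concave on the open convex set $Y^0(x)$. Its stationary point $y^i$ therefore solves $Q^i_\tau(x)$. Both assertions now follow from (2). □

The passage from (4), (5) to the barrier problem is standard (cf. [1, Lemma 2.1]), and we claim no simplification of it. It is not needed for Theorem 4.1.

## 6 Concluding Remarks

The classical argument (1) is already short on the page, and the simplification lies in what it presupposes. It uses openness of the barrier domain, Fermat's rule, the chain rule and the gradient inequality. The version in [1] adds multipliers, the Lagrangian and weak duality, and the nonsmooth version in [6] uses a subdifferential optimality condition.

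The proof of Lemma 3.1 neither cites nor reproves any of these facts. It applies the definition of convexity to one triple of collinear points and compares two barrier values. In particular, Lemma 3.1 and Theorem 4.1 hold with the same proofs when $\mathbb R^m$ is replaced by any real vector space, without a topology.

Since no stationarity is used, the argument also covers inexact maximizers. Let Assumption 1 hold, and let $z\in Y^0(x)$ satisfy $b(z)\ge\sup_{Y^0(x)}b-\delta$ with $\delta\ge0$. Put $a=\sqrt{2\delta/(s\tau^2)}$ and $q_0=1+a+a^2/2\le e^a$. Suppose that $g(y)=g(z)+q\,s\tau^2$ with $y\in Y(x)$ and $q>q_0$. The derivation of (3) did not use optimality of $z$, and $q-1-\log q$ is strictly increasing for $q\ge1$. Therefore

$$b(w)-b(z)>s\tau^2(q_0-1-\log q_0)\ge s\tau^2a^2/2=\delta,$$

which is impossible. Consequently

$$\varphi_i(x)\le g_i(x,z)+s\tau^2+\tau\sqrt{2s\delta}+\delta .$$

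Feasibility of $x$ can thus be certified from approximate solutions of the barrier problems, provided that a bound $\delta$ on their error in objective value is known.
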